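# Distributed Exploration in Game Trees: The Speed-up of Root Parallelization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Monte Carlo tree search by $k$ players who seek a good move in a minimax tree of depth $D$ with noisy leaves. In *root parallelization*, the players search on their own and merge their findings once. We show that its optimal speed-up over the standard gap-dependent serial bound is $k^{1/(D+1)}$, up to logarithmic factors and a factor polynomial in $D$. Previously the answer was known only at depth one. We then determine the optimal exponent for every depth $D$ and every fixed number $R$ of communication rounds. It is given by an explicit recursion, equals $R/(R+2)$ at depth two, and never exceeds $(1+\ln R)^2/D$. In particular, a speed-up of $k^{c}$ requires at least $\exp(\sqrt{cD}-1)$ rounds.

## 1 Introduction

Monte Carlo tree search (MCTS) chooses a move in a game by running many noisy simulations. Simulations are expensive, so they are routinely spread over many machines. The cheapest way to do so is root parallelization (Cazenave and Jouandeau, 2007), in which the machines search independently and combine their statistics at the end. The experimental evidence on it is mixed. Chaslot et al. (2008) observed essentially perfect speed-up with up to 16 threads, whereas Soejima et al. (2010) found that 64 independent cores could lose to a few threads sharing one tree. Liu et al. (2020) point out that parallel MCTS is poorly understood in theory. They begin an analysis of its cumulative regret and leave the quality of the recommended move, or simple regret, to future work.

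We take up this question in the standard model of MCTS as pure exploration (Teraoka et al., 2014; Kaufmann and Koolen, 2017). A known minimax tree has an unknown reward distribution at each leaf, and the goal is a nearly optimal move at the root. There are $k$ players, who sample leaves adaptively and exchange information in a small number of rounds.

How much faster can the players be if they communicate only at the end? A tree of depth one is a multi-armed bandit, and there Hillel et al. (2013) showed that the answer is $\sqrt k$. In their algorithm each player *explores* a random subset of the arms and then *exploits* the arm it found. An important arm is found by only a few players, but together they sample it enough.

We turn this idea into a method for descending a tree. The resulting speed-up is $k^{1/(D+1)}$, and we prove that no choice of local search and merging rule does better. We also determine what further rounds of communication buy. In deep trees they buy little: the exponent of the speed-up grows at most polylogarithmically with the number of rounds.

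### 1.1 Related Work

Gap-dependent serial bounds for game trees are due to Teraoka et al. (2014), Garivier et al. (2016), Kaufmann and Koolen (2017) and Huang et al. (2017). Li et al. (2026) treat a fixed budget at depth two. From this line of work we take the propagation of confidence intervals and the notion of a representative leaf.

Our communication model and the explore–exploit scheme come from Hillel et al. (2013). For bandits, Tao et al. (2019) obtained speed-up $k^{R/(R+1)}$ with $R$ communication rounds, along with nearly matching bounds on the number of rounds. The bottom level of our multi-round hard instance is a version of their "pyramid" of arms. Karpov et al. (2020) use a different hierarchical construction for top-$m$ identification.

For noiseless trees, Karp and Zhang (1998) prove linear speed-up for a limited number of processors that coordinate at every step. The regret guarantee of Liu et al. (2020) concerns a root with one layer of children. We know of no earlier determination of the speed-up achievable with a bounded number of rounds at any depth $D\ge2$.

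## 2 Problem Setup and Statement of Results

We are given a tree with $n$ leaves and depth at most $D$. Each internal node is labeled MAX or MIN. The root $o$ is a MAX node with at least two children, called *moves*. Pulling a leaf $\ell$ yields an independent $[0,1]$-valued sample with unknown mean $V_\ell$. The value $V_v$ of an internal node is the maximum or minimum of its children's values, according to its label. A move is *$\varepsilon$-optimal* if its value is at least $V_o-\varepsilon$.

Each of the $k$ players makes at most $T$ pulls, divided among $R$ rounds. Within a round a player may adapt to its own observations. At the end of each round every player broadcasts a message, and after the last broadcast the players output a common move. Our lower bounds allow shared randomness and messages of any size.

The *spread* of a set of numbers is its maximum minus its minimum. For a leaf $\ell$ below $v$, let $\Delta^v_\ell$ be the spread of the values on the path from $v$ to $\ell$. Let $\Delta_\star$ be the difference between the values of the two best moves, and assume $\eta:=\max\{\varepsilon,\Delta_\star\}>0$. Define
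$$C_v(\gamma):=\sum_{\ell\text{ below }v}\frac1{\max\{\Delta_\ell^v,\gamma\}^2},\qquad H:=C_o(\eta).$$
The value is constant along some path from $v$ to a leaf, so $C_v(\gamma)\ge\gamma^{-2}$. The notation $\tilde O$ hides powers of
$$\beta:=\ln(16nkT/\delta),$$
where $\delta\in(0,1)$ is the allowed error probability.

The quantity $H$ is the complexity measure of Kaufmann and Koolen (2017), with gaps refined as in Huang et al. (2017). One player can solve the problem with $\tilde O(H)$ pulls, and we measure speed-up against this bound. On some instances a serial algorithm can beat $H$, and our algorithms are not claimed to compete with it there. Our lower bounds do limit the speed-up over the best serial algorithm.

### 2.1 Baseline approaches

A vote among independent serial searches gives no guaranteed speed-up, even for bandits, because each voter must solve the whole problem. Dividing the moves among the players also fails, since one move may account for almost all of $H$.

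Nor can we treat the leaves as arms and subsample them. A bad move may have a single refutation, and a player who omits that leaf can waste its whole budget on the move.

Finally, the elimination algorithm of Teraoka et al. (2014) can be run in parallel, with one round for each halving of the accuracy. This takes $O(\log(1/\varepsilon))$ rounds, a number that grows without bound.

### 2.2 Our results

In our one-round algorithm, a player keeps a random $1/s$ fraction of the children of its current node and searches their complete subtrees. It then moves to the child on which it spent the *most pulls*, and repeats. On reaching a leaf, it exploits that leaf.

The player may be unable to tell which child is best, but it can tell which child is unfinished. With a budget of about $H/s$, it reaches any leaf that still needs samples with probability about $s^{-D}$. Such a leaf needs the work of at most $s$ players, so $k\approx s^{D+1}$ players suffice. Our lower bound shows that each of these $D+1$ factors is necessary.

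With several rounds, the players can also follow the children that earlier rounds left unfinished. This leads to an exponent $e(D,R)$, defined in Section 4, which we again prove optimal.

| Depth | Algorithm | Speed-up | Communication |
|---|---|---|---|
| $1$ | Hillel et al. (2013) | $k^{1/2}$ | 1 round |
| $1$ | Tao et al. (2019) | $k^{R/(R+1)}$ | $R$ rounds |
| $D$ | Algorithm 1 | $k^{1/(D+1)}$, optimal | 1 round |
| $2$ | Algorithm 2 | $k^{R/(R+2)}$, optimal exponent | $R$ rounds |
| $D$ | Algorithm 2 | $k^{e(D,R)}$, optimal exponent | $R$ rounds |

Table 1: Earlier results and ours. Logarithms and factors depending only on $D$ and $R$ are omitted.

## 3 One Communication Round

We give the algorithm in Section 3.1 and the lower bound in Section 3.2. First we describe the serial procedure used by both of our algorithms. For the upper bounds we insert nodes with one child so that all leaves have depth $D$. This does not change $H$.

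From $m$ samples of a leaf we form the interval of width $\sqrt{2\beta/m}$ centered at their average. Each leaf holds an interval $I_\ell$, initially $[0,1]$, which is updated by intersection. An update that would make it empty is ignored. An internal node gets the interval $I_v=[L_v,U_v]$ obtained by applying its maximum or minimum to each endpoint. The intervals are *valid* if $V_\ell\in I_\ell$ for all leaves, in which case $V_v\in I_v$ for all nodes.

A leaf $\ell$ below $v$ is *$v$-active* if the intervals on the path from $v$ to $\ell$ have a common point. Let $w(v)$ be the largest width of a $v$-active leaf. For a child $c$ of $v$, let $w_v(c)$ be the largest width of a $v$-active leaf below $c$, or zero if there is none. Then $w_v(c)\le w(c)$, and none of these quantities increases when intervals shrink.

**Lemma 3.1.** *Every node $v$ has a $v$-active leaf, and $|I_v|\le w(v)$. If the intervals are valid and $\ell$ is a $v$-active leaf below the child $c$, then*
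$$|I_c|\le w_v(c),\qquad \Delta_\ell^c\le2w_v(c),\qquad \Delta^v_\ell\le 2w(v).$$

*Proof.* From any node $x$, descend to the child with largest $U$ at MAX nodes and to the child with smallest $L$ at MIN nodes. Each interval on the way contains the previous one. Hence the *representative leaf* we reach is $x$-active, and its interval contains $I_x$.

If $x$ lies on the path from $v$ to a $v$-active leaf, then the representative leaf of $x$ is also $v$-active. So the intervals from $v$ to $\ell$ have width at most $w(v)$, and those from $c$ to $\ell$ have width at most $w_v(c)$. They share a point and contain the true values, which bounds the spreads. ∎

In particular, if the intervals are valid and $w(o)<\eta$, then the move with the largest lower endpoint has value at least $L_o>V_o-\eta$. It is therefore $\varepsilon$-optimal.

> **Procedure Explore$(v,p)$**
>
> 1. Put each child of $v$ in a set $A$, independently with probability $p$. If $A$ is empty, the player idles for the rest of the round.
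> 2. Form the tree consisting of $v$ and the complete subtrees of the children in $A$. Give it fresh, private intervals.
> 3. Repeat $\tau$ times: pull a widest $v$-active leaf of this tree and update its interval.
> 4. Return the child whose subtree received the most pulls.

To *merge*, the players broadcast their results. They intersect the common interval of each leaf with all its private intervals, and with the interval formed from all Exploit samples of that leaf so far.

### 3.1 The Algorithm

> **Algorithm 1: One-Round Tree Search**
>
> **Input:** budget $T$, confidence $\delta$. Set $\tau=\lfloor T/(D+1)\rfloor$ and $p=\min\{1,\,8(\beta/k)^{1/(D+1)}\}$.
>
> 1. Each player starts at $v=o$ and acts independently:
>    - **Explore:** while $v$ is not a leaf, set $v\leftarrow$ Explore$(v,p)$.
>    - **Exploit:** pull the leaf $v$ for $\tau$ steps.
> 2. Merge, and return the move with the largest lower endpoint.

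The algorithm needs to know neither $\varepsilon$ nor $H$.

**Theorem 3.2.** *Algorithm 1 returns an $\varepsilon$-optimal move with probability at least $1-\delta$, provided that*
$$\left\lfloor\frac T{D+1}\right\rfloor\ \ge\ 2400\,\beta H\left(\frac{\beta}{k}\right)^{1/(D+1)}.$$

We state two lemmas in a form that also covers Section 4. There too, the players in a round are independent and identically distributed given the earlier rounds. All expected numbers of players below are conditional on the earlier rounds.

The *load* of a node in a round is the expected number of players who visit it. A call Explore$(v,p)$ *$\theta$-settles* the child $u$ if $u\in A$ and the call ends with no active leaf wider than $\theta$.

**Lemma 3.3.** *With probability at least $1-\delta$, the following event $\mathcal E$ holds.*

1. *All intervals, private and common, are valid.*
2. *In each round, a leaf with load $m\ge8\beta$ is exploited by at least $m/2$ players.*
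3. *In each round, for all $u$ and $\theta$, if the expected number of players who $\theta$-settle $u$ is at least $\beta$, then some player does so.*

The next lemma is the main step. It says that a child which remains unfinished must have attracted its share of the players.

**Lemma 3.4.** *Let $u$ be a child of $v$, and let $x$ be $v$ or an ancestor of $v$. Let $\gamma,\theta>0$ and $q\ge1$. Suppose that both $\gamma$ and the spread of the values from $x$ to $u$ are at most $q\theta$, and that*
$$\tau\ge12\beta(q+2)^2\,p\,C_x(\gamma).$$
*On $\mathcal E$, the following hold for each round.*

1. *Let $m$ be the expected number of players who call Explore$(v,p)$. If $mp\ge8\beta$ and $w_v(u)>\theta$ after the round, then the load of $u$ is at least $mp/8$.*
2. *If $p=1$ and some player makes this call, then $w_v(u)\le\theta$ after the round.*

*Proof (of Theorem 3.2).* The hypothesis gives $\tau\ge300\beta pH$. Assume $\mathcal E$, and suppose that $w(o)\ge\eta$ at the end. Let $\ell$ be a widest $o$-active leaf and put $\theta=\max\{\Delta^o_\ell,\eta\}/3$. By Lemma 3.1, $|I_\ell|>\theta$. Since $\ell$ is active for each of its ancestors, $w_v(u)>\theta$ for every edge $(v,u)$ on its path.

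Apply Lemma 3.4 to these edges with $x=o$, $\gamma=\eta$ and $q=3$. If $p=1$, its second part gives a contradiction at the root. Otherwise, its first part, applied from the top down, shows that the load of $\ell$ is at least
$$k(p/8)^D=8\beta/p.$$
The same identity verifies the condition $mp\ge8\beta$ at each level. Thus $\ell$ receives at least $4\beta\tau/p\ge1200\beta/\eta^2$ Exploit samples. Its width is then less than $\eta$, a contradiction. ∎

#### 3.1.1 Proofs of Lemmas

*Proof (of Lemma 3.3).* Draw in advance one sequence of samples for each leaf in each call to Explore, and one more for the Exploit pulls of each leaf. There are at most $kT/\tau$ calls, so at most $2nkT$ prefixes of these sequences can be used. By Hoeffding's inequality, each prefix gives an invalid interval with probability at most $2e^{-\beta}$.

For a given round and leaf, item 2 fails with probability at most $e^{-m/8}\le e^{-\beta}$, by Chernoff's bound. For a given round and node, it suffices to check item 3 at the least $\theta$ satisfying its hypothesis. There it fails with probability at most $e^{-\beta}$. Since $R(D+1)\le T$, the total failure probability is at most $5nkTe^{-\beta}\le\delta$. ∎

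*Proof (of Lemma 3.4).* We first check that if a call $\theta$-settles $u$, then $w_v(u)\le\theta$ after the merge. Let $\ell$ below $u$ be $v$-active after the merge, with common point $z$. From $u$ down, the private intervals contain the merged ones. If $v$ is a MAX node, its private lower endpoint is at most $L_v\le z$, and its private upper endpoint is at least $U_u\ge z$. The MIN case is symmetric. So $\ell$ was active at the end of the call, and its width is at most $\theta$.

Now consider a call with $u\in A$ and valid intervals that does not $\theta$-settle $u$. Whenever it pulls a leaf $\ell$, that leaf is a widest active one and has width $\omega>\theta$. Let $V'$ be the value of $v$ in the restricted tree. By Lemma 3.1, the values from $v$ to $\ell$, with $V'$ in place of $V_v$, have spread at most $2\omega$. Since $u\in A$, the value $V'$ lies between $V_u$ and $V_v$. Consequently
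$$\max\{\Delta^x_\ell,\gamma\}\le q\theta+2\omega\le(q+2)\omega.$$
A leaf of width $\omega\le1$ has been pulled at most $2\beta/\omega^2$ times before. Therefore the call pulls $\ell$ at most
$$\bar N_\ell:=\frac{3\beta(q+2)^2}{\max\{\Delta^x_\ell,\gamma\}^2}$$
times in all. These numbers sum to at most $\tau/(4p)$ over the leaves below $v$. For $p=1$ this is impossible, since the call makes $\tau$ pulls. This proves the second part.

For the first part, condition on $u\in A$, which has probability $p$. The sum of $\bar N_\ell$ over the leaves below $A\setminus\{u\}$ has expectation at most $\tau/4$. So it is less than $\tau/2$ with probability at least $1/2$. The intervals of the call are valid with probability at least $1-2n\tau e^{-\beta}\ge3/4$. When both events occur, the call either $\theta$-settles $u$ or spends more than half of its pulls below $u$.

Hence the expected number of players who $\theta$-settle $u$ or move to $u$ is at least $mp/4$. If $w_v(u)>\theta$ after the round, then nobody $\theta$-settled $u$. On $\mathcal E$, the expected number who do so is then less than $\beta\le mp/8$, and the claim follows. ∎

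### 3.2 Lower Bound

**Theorem 3.5.** *Let $k,D\ge1$ and $s=\lceil4k^{1/(D+1)}\rceil$. There is an alternating tree of depth $D$ with $n\le(2s)^D$ leaves such that, for every $T\ge n$, some distribution over Bernoulli instances has the following properties.*

- *Every instance has a unique best move and satisfies $H\le5000\,D\,k^{1/(D+1)}\,T$ for $\varepsilon=0$.*
- *Every one-round algorithm with $k$ players and $T$ pulls per player finds the best move with probability less than $2/3$.*

We use two standard facts. First, for Bernoulli means $\mu,\mu'\in[1/4,3/4]$, the KL divergence is at most $6(\mu-\mu')^2$. Second, for any random variable $N\in[0,T]$,
$$\mathbf E_P N\le2\,\mathbf E_QN+2T\,\mathrm{KL}(P\|Q).\tag{1}$$
This follows from the pointwise inequality $P\le2Q+2(\sqrt P-\sqrt Q)^2$ and the bound $\int(\sqrt P-\sqrt Q)^2\le \mathrm{KL}(P\|Q)$.

*Proof (of Theorem 3.5).* **The instance.** Start with a complete alternating $s$-ary tree of depth $D$, the *skeleton*. To each skeleton node of height $h$, for $1\le h<D$, attach $m_h=(2s)^h/2$ extra leaves, its *guards*. Such a node then has $(2s)^h$ leaves below it. Attach one *reference* leaf to the root. Put
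$$m_0=1,\qquad g_h=\sqrt{\frac{m_h}{100T}},\qquad g_\star=\frac1{\sqrt{100sT}}\le\frac{g_0}2.$$

We describe values by their offsets from $1/2$. The reference leaf has offset $0$. Each non-root skeleton node is either *sound* or *refuted*. For a node of height $h$ whose parent is a MAX node, this means the following.

- If $h\ge1$, its guards have offset $+g_h$, except that in a refuted node one uniformly random guard has offset $-g_h$.
- If $h=0$, its own offset is $0$ when sound and $-g_0$ when refuted.

Under a MIN parent the signs are reversed.

Choose a uniformly random skeleton path $o=v_0,v_1,\dots,v_D$. Let $Q_d$ be the distribution in which $v_1,\dots,v_d$ are sound and all other non-root skeleton nodes are refuted. Obtain $Q^\pm$ from $Q_D$ by giving $v_D$ offset $\pm g_\star$. The hard distribution is the equal mixture of $Q^+$ and $Q^-$.

**Its complexity.** The numbers $g_h$ increase with $h$. So a refuted node of height $h$ has offset $-g_h$ under a MAX parent and $+g_h$ under a MIN parent. Under $Q^\pm$, the nodes $v_1,\dots,v_D$ therefore all have offset $\pm g_\star$. The best move is $v_1$ under $Q^+$ and the reference leaf under $Q^-$, and $\Delta_\star=g_\star$.

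Fix $0\le h<D$, and consider the guards of $v_{D-h}$ together with the leaves below its refuted siblings. There are at most $2sm_h$ of them, and each has $\Delta^o_\ell\ge g_h-g_\star\ge g_h/2$. They contribute at most $800sT$ to $H$. Only $v_D$ and the reference leaf remain, and they contribute at most $200sT$. Thus $H\le1000DsT$, and the first claim follows from $s\le5k^{1/(D+1)}$.

**The progress of one player.** Fix a player, and let $N_d$ be the number of its pulls in the subtree of $v_d$. Under $Q_{d-1}$, the node $v_d$ is a uniformly random skeleton child of $v_{d-1}$, independently of the player's observations. Hence
$$\mathbf E_{Q_{d-1}}N_d\le\frac1s\,\mathbf E_{Q_{d-1}}N_{d-1}.$$

Let $h=D-d$. The instances $Q_d$ and $Q_{d-1}$ differ at a single leaf, by at most $2g_h$. This leaf is uniform among $m_h$ leaves in the subtree of $v_d$, and under $Q_d$ its choice has no effect on the observations. By the chain rule, the laws of the path and the player's transcript satisfy
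$$\mathrm{KL}(Q_d\|Q_{d-1})\le\frac{24g_h^2}{m_h}\,\mathbf E_{Q_d}N_d=\frac{0.24}{T}\,\mathbf E_{Q_d}N_d.$$
Substituting into (1) gives $\mathbf E_{Q_d}N_d\le4\,\mathbf E_{Q_{d-1}}N_d$. By induction, $\mathbf E_{Q_D}N_D\le(4/s)^DT$.

**All players together.** The instances $Q_D$ and $Q^\pm$ differ only at $v_D$. For the joint transcript of all the players,
$$\mathrm{KL}(Q_D\|Q^\pm)\le6g_\star^2\,k\,(4/s)^DT\le0.015.$$
By Pinsker's inequality and the triangle inequality, the transcripts under $Q^+$ and $Q^-$ are within total variation distance $0.18$. The success probability is at most $0.59$. ∎

## 4 Multiple Communication Rounds

In this section $D$ and $R$ are fixed, and hidden constants and powers of $\beta$ may depend on them.

We first define the exponent. Informally, a vector $a$ says that $k^{a_i}$ players visit a node in round $i$. With this supply, a subtree of height $h$ whose cost is $k^{\kappa_h(a)}$ players' budgets can be resolved to accuracy about $T^{-1/2}$. If a node has cost $k^\sigma$ and its children of cost up to $k^y$ are finished, about $k^{\sigma-y}$ children remain to share the players of the next round.

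Formally, let $a\in[0,\infty)^r$ with $r\ge0$. Write $x_+=\max\{x,0\}$, and let $\kappa_1(a)=\max_ia_i$, with $\max\emptyset=0$. Given $\kappa_h$ and $\sigma\ge0$, define $b=\Gamma_h^\sigma a$ one coordinate at a time by
$$b_i=\Big(a_i-\big(\sigma-\kappa_h(b_{<i})\big)_+\Big)_+.\tag{2}$$
Let $\kappa_{h+1}(a)$ be the solution $\sigma$ of $\kappa_h(\Gamma^\sigma_ha)=\sigma$. By induction, $\kappa_h$ is continuous and nondecreasing, while $\Gamma_h^\sigma a$ is continuous, nondecreasing in $a$ and nonincreasing in $\sigma$. So the solution exists and is unique.

Put $B_h^\sigma=\Gamma_1^\sigma\circ\dots\circ\Gamma_{h-1}^\sigma$, with $B^\sigma_1$ the identity. Unwinding the definition shows that
$$\kappa_h(a)-\sigma\quad\text{and}\quad\max_i\,(B_h^\sigma a)_i-\sigma\quad\text{have the same sign.}\tag{3}$$
Since (2) commutes with taking prefixes, $\kappa_h(a_{\le j})$ is nondecreasing in $j$. Finally, **$e(D,R)$ is the unique $\sigma\in(0,1)$ such that**
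$$\sum_{i=1}^R(b_i-\sigma)_+=\sigma,\qquad\text{where } b=B_D^\sigma(1,\dots,1).\tag{4}$$
This last equation accounts for leaves that need more than one player's budget.

### 4.1 The Algorithm

Let $J=\lceil\log_2(kT)\rceil$. For $0\le j\le J$, *class $j$* of a node $v$ lists the children with $w_v(c)\in(2^{-j-1},2^{-j}]$, using the common intervals at the start of the round. The list is sorted by decreasing $U_c$ at a MAX node and by increasing $L_c$ at a MIN node. A *harmonic draw* from a list picks its $i$th item with probability proportional to $1/i$. For our lists this probability is at least $1/(\beta i)$. A player who draws from an empty list idles.

> **Algorithm 2: Multi-Round Tree Search**
>
> **Input:** $T$, $R$, $\delta$. Set $\tau=\lfloor T/(R(D+1))\rfloor$.
>
> In each round, each player independently starts at $v=o$.
>
> 1. While $v$ is not a leaf, draw $j$ uniformly from $\{0,\dots,J\}$ and take one of three steps, each with probability $1/3$.
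>    - **Explore:** move to Explore$(v,2^{-j})$.
>    - **Follow:** move to a harmonic draw from class $j$.
>    - **Jump:** list the $v$-active leaves below class $j$, child by child in the order of the class, and move to a harmonic draw from this list.
> 2. **Exploit:** pull the leaf $v$ for $\tau$ steps.
>
> Merge after each round. At the end, return the move with the largest lower endpoint.

The recursion appears only in the analysis, which uses the parameters
$$K=3^R,\qquad\Lambda=1000(J+1)\beta,\qquad\lambda=\frac k{\Lambda^{D+1}},\qquad\gamma_h=(K+2)^h\sqrt{\frac{12\beta}\tau}.$$

**Theorem 4.1.** *If $\lambda\ge1$ and $\tau\ge48\beta(K+2)^{2D}H/\lambda^{e(D,R)}$, then Algorithm 2 returns an $\varepsilon$-optimal move with probability at least $1-\delta$.*

When $\lambda<1$, the number $k$ is polynomial in $\beta$, and we can use Algorithm 1 instead. In all cases, $\tilde O(1+H/k^{e(D,R)})$ pulls per player suffice.

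For a child $c$ of $v$, write $d_c=|V_v-V_c|$. Call $c$ *$q$-open for $\gamma$* if $w_v(c)>\max\{\gamma,d_c\}/q$. A child that is open now was also open at all earlier times. By Lemma 3.1,
$$\text{if }w(v)>\gamma,\text{ then a child with }w_v(c)=w(v)\text{ is 3-open for }\gamma.\tag{5}$$

The first lemma describes the three kinds of steps.

**Lemma 4.2.** *Assume $\mathcal E$. Let $v$ have height $h\ge1$, let $0<\sigma\le1$, and suppose $C_v(\gamma)\le\lambda^\sigma\gamma_h^{-2}$. Consider a round in which the load of $v$ is at least $\Lambda^{h+1}\lambda^\alpha$. The following hold for each child $c$, with openness taken for $\gamma$.*

- *(a) If $\alpha\ge\sigma$ and $c$ is $K$-open after the round, its load is at least $\Lambda^h\lambda^{\alpha-\sigma}$.*
- *(b) If $c$ is $q$-open before the round and $1\le q\le K$, then it lies in a class, say in position $m$. The first $m$ children of this class are $(2q+1)$-open before the round, and the load of $c$ is at least $\Lambda^h\lambda^\alpha/m$.*
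- *(c) If $\alpha\ge\sigma$, and before the round $c$ is $3$-open with $w_v(c)=\omega\le\gamma_h$, then after the round $w_v(c)\le\omega\lambda^{-(\alpha-\sigma)/2}$.*

For $a\in[0,1]^r$ with $r\le R$, call a node of height $h$ *$a$-supplied* if its load is at least $\Lambda^{h+1}\lambda^{a_i}$ in each round $i\le r$ with $a_i>0$. The second lemma gives the recursion its meaning.

**Lemma 4.3.** *Assume $\mathcal E$. Let $v$ have height $h\ge1$ and be $a$-supplied, where $a\in[0,1]^r$. Let $\sigma>0$ and $b=B_h^\sigma a$. If*
$$b_r\ge\sigma,\qquad C_v(\gamma)\le\lambda^\sigma\gamma_h^{-2},\qquad\gamma\ge\gamma_h\lambda^{-(b_r-\sigma)/2},$$
*then $w(v)\le\gamma$ after round $r$.*

*Proof (of Theorem 4.1).* Assume $\mathcal E$. Let $\sigma=e(D,R)$, let $b$ be as in (4), and put $\gamma=\eta/2$. Then $C_o(\gamma)\le4H\le\lambda^\sigma\gamma_D^{-2}$, and the root is $(1,\dots,1)$-supplied. Let $z_i=\sum_{j\le i}(b_j-\sigma)_+$, and let $r$ be the first index with $b_r>\sigma$. We claim that after each round $i\ge r$,
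$$w(o)\le\max\{\gamma,\ \gamma_D\lambda^{-z_i/2}\}.$$

For $i=r$ this is Lemma 4.3, with the right-hand side as the accuracy. Suppose $i>r$ and $w(o)>\gamma$ after round $i$, and take a child $c$ as in (5). Before the round, $c$ was 3-open and $w_v(c)\le\gamma_D\lambda^{-z_{i-1}/2}$. Lemma 4.2(c) with $\alpha=1$ now gives the claim, because $1-\sigma\ge z_i-z_{i-1}$.

Finally, $z_R=\sigma$ and $\gamma^{-2}\le C_o(\gamma)\le\lambda^\sigma\gamma_D^{-2}$. So $w(o)\le\gamma<\eta$ at the end. ∎

#### 4.1.1 Proofs of Lemmas

*Proof (of Lemma 4.2).* (a) One of the rates $p=2^{-j}$ lies in $(\lambda^{-\sigma}/2,\lambda^{-\sigma}]$. A visitor of $v$ calls Explore$(v,p)$ with probability $1/(3(J+1))$. Apply Lemma 3.4 with $x=v$, $q=K$ and $\theta=\max\{\gamma,d_c\}/K$. Its budget condition holds because $pC_v(\gamma)\le\gamma_h^{-2}$, and $mp\ge8\beta$ holds by the choice of $\Lambda$. The load of $c$ is thus at least $\Lambda^{h+1}\lambda^{\alpha-\sigma}/(48(J+1))$.

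(b) Put $\omega=w_v(c)$. Since $\gamma^{-2}\le C_v(\gamma)$, we have $\omega>\gamma/K\ge(k\tau)^{-1/2}$, so $c$ lies in a class. Let $u$ be among the first $m$ children of that class, so that $\omega/2<w_v(u)<2\omega$. At a MAX node $U_u\ge U_c\ge V_c$, and the MIN case is symmetric. Hence $d_u\le d_c+|I_u|\le d_c+w_v(u)$, and
$$\max\{\gamma,d_u\}<q\omega+w_v(u)<(2q+1)\,w_v(u).$$
A visitor of $v$ follows to $c$ with probability at least $1/(3(J+1)\beta m)$, which gives the load.

(c) By (b), each child $u$ up to and including $c$ in its class is 7-open. A $v$-active leaf $\ell$ below such a child satisfies
$$\max\{\Delta_\ell^v,\gamma\}\le\Delta^u_\ell+\max\{\gamma,d_u\}\le9w_v(u)\le18\omega.$$
There are therefore at most $324\omega^2C_v(\gamma)\le324\lambda^\sigma(\omega/\gamma_h)^2$ such leaves. Through Jump steps, each $v$-active leaf below $c$ has load at least $\Lambda\lambda^{\alpha-\sigma}(\gamma_h/\omega)^2\ge8\beta$. On $\mathcal E$, at least $\lambda^{\alpha-\sigma}(\gamma_h/\omega)^2$ players exploit it. Since $\sqrt{2\beta/\tau}\le\gamma_h$, its new width is at most $\omega\lambda^{-(\alpha-\sigma)/2}$. ∎

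*Proof (of Lemma 4.3).* We use induction on $h$. Note that $\sigma\le b_r\le a_r\le1$. Suppose that $w(v)>\gamma$ after round $r$, and take a child $c$ as in (5).

If $h=1$, then $c$ is a leaf and $b=a$. By Lemma 4.2(a), at least $\lambda^{a_r-\sigma}$ players exploit $c$ in round $r$. Its width is then at most $\gamma$, a contradiction.

Let $h\ge2$. If $w_v(c)\le\gamma_h$ before round $r$, then Lemma 4.2(c) gives a contradiction. So before round $r$, the child $c$ is 3-open for $\gamma':=\max\{\gamma,\gamma_h\}$.

For each child $u$ put $\theta_u=\max\{\gamma,d_u\}/K$. A leaf $\ell$ below $u$ has $\max\{\Delta^v_\ell,\gamma\}\le(K+1)\max\{\Delta_\ell^u,\theta_u\}$. Hence
$$\sum_uC_u(\theta_u)\le(K+1)^2C_v(\gamma)\le\lambda^\sigma\gamma_{h-1}^{-2}.\tag{6}$$
Let $a'=\Gamma^\sigma_{h-1}a$. We prove the following by induction on $i=1,\dots,r$.

*Claim. A child $u$ that is $3^{r-i+1}$-open for $\gamma'$ before round $i$, and $K$-open for $\gamma$ after round $i$, is $a'_{\le i}$-supplied.*

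For $i\ge2$, any child that is $3^{r-i+2}$-open for $\gamma'$ after round $i-1$ meets the hypotheses of the claim for $i-1$. This includes $u$, so only round $i$ needs attention. We may assume $a'_i>0$.

Let $y=\kappa_{h-1}(a'_{<i})$. If $y=0$, then $a_i'=a_i-\sigma$, and Lemma 4.2(a) gives the required load.

If $y>0$, then $i\ge2$, and we apply Lemma 4.2(b) with $\gamma'$. Each child $x$ up to and including $u$ in its class is $3^{r-i+2}$-open for $\gamma'$ after round $i-1$. So $x$ is $a'_{<i}$-supplied, and after round $i-1$,
$$w(x)>\theta'_x:=\max\{\gamma',d_x\}/K\ge\gamma_{h-1}.$$
By (3), some coordinate of $B_{h-1}^y(a'_{<i})$ equals $y$. Apply the lemma at height $h-1$ to the prefix ending at that coordinate, with $y$ in place of $\sigma$. Its conclusion fails for the accuracy $\theta'_x$, so
$$C_x(\theta_x)\ge C_x(\theta_x')>\lambda^y\gamma_{h-1}^{-2}.$$
By (6), the position of $u$ in its class is at most $\lambda^{\sigma-y}$. Lemma 4.2(b) now gives $u$ a load of at least $\Lambda^h\lambda^{a_i'}$, which proves the claim.

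The claim for $i=r$ shows that $c$ is $a'$-supplied. Moreover, $B_{h-1}^\sigma a'=b$, the cost $C_c(\theta_c)$ is bounded by (6), and $\theta_c\ge\gamma/K\ge\gamma_{h-1}\lambda^{-(b_r-\sigma)/2}$. The lemma at height $h-1$ gives $w(c)\le\theta_c$ after round $r$. This contradicts the fact that $c$ is 3-open for $\gamma$. ∎

### 4.2 Lower Bound

**Theorem 4.4.** *Fix $D$, $R$ and $\rho>e(D,R)$. For all large $k$ there are a budget $T$, an alternating tree of depth $D$, and a distribution over Bernoulli instances on it, with $n$ and $T$ polynomial in $k$, such that the following hold.*

- *Every instance has a unique best move and satisfies $H\le k^\rho T$ for $\varepsilon=0$.*
- *Every $R$-round algorithm with $k$ players and $T$ pulls per player finds the best move with probability at most $1/2+o(1)$.*

All objects in the proof are sequences indexed by $k\to\infty$. We write $X=O_P(f)$ if $\lim_{M\to\infty}\limsup_k\Pr[X>Mf]=0$. We now rescale offsets, so that offset $x$ means value $1/2+x/\sqrt T$. The offsets will not depend on $T$, which we take large enough that all means lie in $[1/4,3/4]$.

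The induction needs a wider class of algorithms. A *protocol* has $r\ge0$ rounds and any finite number of players, each making at most $T$ pulls per round. The rounds are followed by a *tail*: one player who sees everything, makes $O(T)$ more pulls, and outputs a bit.

A pair of distributions over instances is *$a$-hard* if the following holds. Whenever a protocol makes $O_P(k^{a_i}T)$ pulls in total in each round $i$, under both distributions, its two acceptance probabilities differ by $o(1)$. Rounds may be empty, so hardness for $a$ implies hardness for each prefix of $a$.

We will use one simple criterion for hardness:

$(*)$ *If $y>\max_ia_i$, and the two laws of the transcript of any serial algorithm with $N$ pulls have KL divergence $O(N/(k^yT))$, then the pair is $a$-hard.*

To see this, run the protocol serially and stop it after $k^{y'}T$ pulls, where $\max_i a_i<y'<y$. It is stopped with probability $o(1)$, and the divergence of the stopped transcripts is $o(1)$.

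The first lemma hides one subtree among decoys, each kind of which resembles it for a different number of rounds.

**Lemma 4.5.** *Let $a,b\in[0,\infty)^r$, and let $n_0,\dots,n_{r-1}\ge0$ be integers with $k^{a_i}/(n_{i-1}+1)\le k^{b_i}$ for all $i$. Let $Q_0,\dots,Q_{r+1}$ be distributions on one tree such that $(Q_j,Q_{j+1})$ is $b_{\le j}$-hard for $0\le j\le r$.*

*Let $P_j$ consist of independent copies of the tree in uniformly random order: $n_i$ copies drawn from $Q_i$ for each $i<r$, and one special copy drawn from $Q_j$. Then $(P_r,P_{r+1})$ is $a$-hard.*

A *gadget* of height $h$ and *margin* $g>0$ is an alternating tree of height $h$ with a pair of distributions, *negative* and *positive*. Under them the root has offset $-g$ and $+g$, respectively. The *cost* of an instance is $\sum_\ell M_\ell^{-2}$, where $M_\ell$ is the largest absolute offset on the path from the root to $\ell$. The cost of a gadget is the largest cost of an instance in either support.

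**Lemma 4.6.** *Fix $h\ge1$, $a\in[0,\infty)^r$ and $\sigma,\xi>0$. There is an $a$-hard gadget of height $h$ and cost $O(k^{\sigma+\xi})$, with either label at the root, in each of the following cases.*

- *(i) $\kappa_h(a)<\sigma$. Here the margin can be any prescribed $g=g(k)\ge1$.*
- *(ii) $\sum_i((B_h^\sigma a)_i-\sigma)_+<\sigma$.*

*Its size and offsets are bounded by a polynomial in $k$, and in case (i) also in $g$. If the root is a MAX node, at most one of its children has positive offset.*

*Proof (of Theorem 4.4).* Choose $\sigma>e(D,R)$ and $\xi>0$ with $\sigma+\xi<\rho$. By (4) and monotonicity, case (ii) applies with $h=D$ and $a=(1,\dots,1)$. Take the gadget with a MAX root, let $g$ be its margin, and attach a reference leaf of offset $0$ to the root.

The reference leaf is the best move exactly in the negative case, and $\Delta_\star=g/\sqrt T$. The $k$ players make at most $kT$ pulls per round, so hardness gives the second claim.

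The root now has offset $0$ or $g$. So each leaf of the gadget satisfies
$$\sqrt T\max\{\Delta^o_\ell,\Delta_\star\}\ge\max\{M_\ell-g,\,g\}\ge M_\ell/2.$$
The reference leaf contributes at most $T/g^2$ to $H$, and some leaf of the gadget has $M_\ell=g$. Thus $H$ is at most $5T$ times the cost, which is less than $k^\rho T$ for large $k$. ∎

#### 4.2.1 Proofs of Lemmas

*Proof (of Lemma 4.5).* Fix a protocol whose total number of pulls $Z_i$ in round $i$ is $O_P(k^{a_i}T)$ under $P_r$ and $P_{r+1}$. Let $W_i$ be the number of these pulls made in the special copy. By simulating the other copies with shared randomness, we can view it as a protocol on the special copy alone, making $W_i$ pulls in round $i$. We show by induction on $i\le r$ that
$$W_i=O_P(k^{b_i}T)\quad\text{under }P_j\text{ for every }j\ge i-1.\tag{7}$$
The lemma then follows from the $b$-hardness of $(Q_r,Q_{r+1})$.

Assume (7) for the rounds before $i$. Consecutive distributions among $Q_{i-1},\dots,Q_{r+1}$ form $b_{<i}$-hard pairs. So the first $i-1$ rounds, followed by any tail on the special copy, cannot distinguish any two of them.

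Let $Y$ be either $Z_i$ or $W_i$, and let $\alpha\ge0$. We claim that if $Y=O_P(k^\alpha T)$ under one of $P_{i-1},\dots,P_{r+1}$, then the same holds under all of them. Each player contributes at most $T$ to $Y$. Select each player independently with probability $k^{-\alpha}$, and let $X$ be the contribution of the selected players. Given the execution, $X$ has mean $k^{-\alpha}Y$ and variance at most $Tk^{-\alpha}Y$. By the inequalities of Markov and Chebyshev,
$$Y=O_P(k^\alpha T)\quad\Longleftrightarrow\quad X=O_P(T).$$
Players do not interact within a round. So for any constant $M$, a tail can test whether $X>MT$: it runs the selected players one after another and stops once the count exceeds $MT$. This uses $O(T)$ pulls of the special copy. Hence $\Pr[X>MT]$ is the same up to $o(1)$ under all these distributions, and the claim follows.

Applying the claim to $Z_i$ gives $Z_i=O_P(k^{a_i}T)$ under $P_{i-1}$. Under $P_{i-1}$, the special copy is exchangeable with $n_{i-1}$ other copies. Given the transcript, the expectation of $W_i$ is therefore at most $Z_i/(n_{i-1}+1)$. Thus $W_i=O_P(k^{b_i}T)$ under $P_{i-1}$. Applying the claim to $W_i$ gives (7). ∎

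*Proof (of Lemma 4.6).* We construct gadgets with a MAX root, by induction on $h$. To get a MIN root, exchange the labels, negate the offsets and swap the two distributions.

**Height one, case (i).** Take $m=\lceil k^\sigma g^2\rceil$ leaves of offset $-g$. In the positive distribution, one uniformly random leaf has offset $+g$ instead. The cost is $m/g^2\le k^\sigma+1$. For $N$ pulls, averaging over that leaf bounds the divergence of the negative law from the positive law by $24g^2N/(mT)\le24N/(k^\sigma T)$. Hardness follows from $(*)$.

**Height one, case (ii).** For $0\le j\le r$ put
$$z_j=\sum_{i\le j}(a_i-\sigma)_+<\sigma,\qquad g_j=k^{-(z_j+\xi)/2},\qquad n_j=\lceil k^{\sigma-z_j}\rceil.$$
Let $Q_j$ be a single leaf of offset $-g_j$ for $j\le r$, and let $Q_{r+1}$ have offset $+g_r$. By $(*)$, the pair $(Q_j,Q_{j+1})$ is $(z_1,\dots,z_j)$-hard. Since $a_i-\sigma+z_{i-1}\le z_i$, Lemma 4.5 applies with $b=(z_1,\dots,z_r)$. Placing its copies under a MAX root gives an $a$-hard gadget with margin $g_r$. The cost is at most $\sum_{j\le r}n_jg_j^{-2}=O(k^{\sigma+\xi})$.

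**Height $h\ge2$.** Let $a'=\Gamma_{h-1}^\sigma a$. The vector $a'$ satisfies the hypothesis of the same case at height $h-1$. So there is an $a'$-hard gadget $G_r$ of height $h-1$ with a MIN root and cost $O(k^{\sigma+\xi})$. Call its margin $g_r$, and in case (i) choose $g_r=g$.

For $j=r-1,\dots,0$, let $y_j=\kappa_{h-1}(a'_{\le j})$.

- If $y_j\ge\sigma$, put $n_j=0$ and introduce no gadget $G_j$.
- If $y_j<\sigma$, put $n_j=\lceil k^{\sigma-y_j}\rceil$. Case (i), with parameters $y_j+\xi/2$ and $\xi/2$, gives an $a'_{\le j}$-hard gadget $G_j$ of height $h-1$ with a MIN root and cost $O(k^{y_j+\xi})$. Choose its margin $g_j\ge1$ to be at least the margin of each $G_i$ with $i>j$, and so that $g_j^2$ is at least the total number of leaves in those gadgets.

Identify the roots of all these gadgets into one MIN node. In $Q_j$, draw the gadgets independently, with $G_i$ positive for $i<j$ and negative for $i\ge j$. The distributions $Q_j$ and $Q_{j+1}$ differ only in $G_j$, or not at all, so they form an $a'_{\le j}$-hard pair. By (2), $k^{a_i}/(n_{i-1}+1)\le k^{a'_i}$. Lemma 4.5 therefore gives an $a$-hard pair, and we place its copies under a MAX root.

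If $G_j$ is present, a copy drawn from $Q_j$ has root offset $-g_j\le-g_r$. A copy drawn from $Q_{r+1}$ has root offset $+g_r$. So the new gadget has margin $g_r$, and only the special child can have positive offset.

It remains to bound the cost of a copy drawn from $Q_j$, where $G_j$ is present or $j=r+1$. Its gadgets contribute as follows.

- In a positive gadget $G_i$, every child of the root has offset at least $g_i$. So identifying the roots does not decrease any $M_\ell$ there.
- For $j\le r$, the root of $G_j$ keeps its offset, so its cost is unchanged.
- All leaves of the gadgets $G_i$ with $i>j$ have $M_\ell\ge g_j$, so together they cost at most one.

The numbers $y_j$ are nondecreasing. Hence a copy with $j<r$ costs $O(k^{y_j+\xi})$, and the special copy costs $O(k^{\sigma+\xi})$. Summing over all copies gives $O(k^{\sigma+\xi})$. The construction has a bounded number of steps, each of which keeps sizes and offsets polynomial. ∎

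### 4.3 The Trade-off

Theorems 4.1 and 4.4 show that $e(D,R)$ is the optimal exponent. We now evaluate it in several cases and bound it in general.

**Corollary 4.7.** *The optimal exponent satisfies*
$$e(D,1)=\frac1{D+1},\qquad e(1,R)=\frac R{R+1},\qquad e(2,R)=\frac R{R+2},\qquad e(3,2)=\frac5{13},$$
*and $e(D,R)\le(1+\ln R)^2/D$ for all $D$ and $R$.*

*Proof.* The first two values are immediate from (4). For $D=2$ we have $b_i=\min\{1,i(1-\sigma)\}$, so (4) reads $(R(1-\sigma)-\sigma)_+=\sigma$. For $(D,R)=(3,2)$ and $\sigma=5/13$, we find $\Gamma_2^\sigma(1,1)=(8,12)/13$ and $b=(3,10)/13$, which satisfies (4).

For the general bound, let $M=\sum_{i\le R}1/i$. For a nonnegative vector $a$ of length $r\le R$, define
$$\Phi(a)=M\sum_{i=1}^r\frac{a_{r+1-i}}i.$$
We show that $\kappa_h(a)\le\Phi(a)/h$ whenever $a_1\le\dots\le a_r$. This suffices, because (3) and (4) then give $e(D,R)\le\kappa_D(1,\dots,1)\le M^2/D$.

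The case $h=1$ is clear. Assume the bound for $h$, and define $\bar b$ by (2) with $\Phi/h$ in place of $\kappa_h$. By induction on the coordinate, the entries of $\bar b$ and the numbers $\Phi(\bar b_{\le j})$ are nondecreasing, and $\Gamma_h^\sigma a\le\bar b$. By continuity we can choose $\sigma$ with $\sigma=\Phi(\bar b)/h$. Then $\kappa_h(\Gamma_h^\sigma a)\le\sigma$, so $\kappa_{h+1}(a)\le\sigma$.

Let $m$ be the number of positive entries of $\bar b$. Its definition gives
$$\Phi(a)-\Phi(\bar b)\ge\frac1h\sum_{i=1}^m\frac Mi\Big(\Phi(\bar b)-\Phi(\bar b_{\le r-i})\Big).$$
We claim that the sum is at least $\Phi(\bar b)$. Both quantities are linear in $\bar b$, so it is enough to check vectors whose last $t\le m$ entries are one and whose other entries are zero. For such a vector all terms are nonnegative, and each term with $i\le t$ is at least $(M/i)(Mi/t)=M^2/t$. The sum is thus at least $M^2$, while $\Phi$ is at most $M^2$.

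It follows that $\Phi(a)\ge(1+1/h)\Phi(\bar b)=(h+1)\sigma$, which completes the induction. ∎

## 5 Conclusions and Further Research

Without intermediate communication, a speed-up of $s$ in a game tree costs a factor of about $s$ in the number of players at every level, and one more such factor for sampling the decisive leaf. We have also determined the optimal exponent for every fixed number of rounds. Keeping this exponent bounded away from zero requires a number of rounds that is superpolynomial in the depth.

Three questions remain. The recursion determines $e(D,R)$, but we do not know whether the bound $(1+\ln R)^2/D$ has the right order in $R$ for deep trees. Our algorithms compete with $H$, and it would be interesting to compete as well with serial searches that gain from alpha-beta cutoffs. Finally, practical MCTS grows its tree as it runs and is guided by a learned policy. Our hard instances hide a single refutation among many plausible replies, so a good policy may allow a larger speed-up.
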